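\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Twice the Noise:\\ Mistake Bounds for Prediction in Marginally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often a predictor of an unknown marginally stable linear dynamical system must err by more than $c$ times the bound on the adversarial perturbations. For every $c$, and every dimension $d\ge3$, we determine the minimax number of such mistakes in $T$ steps. It is $\Theta(T)$ for $c\le1$, $\Theta(\log T)$ for $1<c<2$, $\Theta(\sqrt{\log T})$ for $c=2$, and $O(1)$ for $c>2$. The critical value $2$ does not depend on the dimension, the conditioning, or the size of the Jordan blocks. Above it, a variant of online least squares makes only polynomially many mistakes over an infinite horizon. The upper bounds rest on a structural theorem: up to a residual that is bounded for all time, the state is a combination of past states whose coefficients have $\ell_1$ norm $1+\ep$. For an arbitrary, possibly explosive, transition matrix, we show that the critical value is the reduced length of the characteristic polynomial, an invariant introduced in number theory by Dubickas.
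\end{abstract}

\section{Introduction}

We study one-step prediction of the state of an unknown linear dynamical system (LDS)
\begin{equation}\label{e:lds}
x_t=Ax_{t-1}+Bu_{t-1}+\xi_t ,
\end{equation}
where an adversary chooses the perturbations subject to $\nm{\xi_t}\le1$. A predictor that knows $(A,B)$ is within distance $1$ of the next state at every step. The usual measure of what is lost by not knowing $(A,B)$ is the regret in cumulative squared loss. Regret says little about individual steps. The benchmark's own loss may be of order $T$, so even zero regret is compatible with errors of ten times the noise level on a constant fraction of the steps.

Ghai, Lee, Singh, Zhang and Zhang \cite{GLSZZ20} proved that online least squares has sublinear regret when $A$ is marginally stable, in which case the state may grow polynomially. Their proof controls individual steps along the way. It shows that $x_t$ is close to a combination of earlier states with coefficients of $\ell_1$ norm at most $\frac{2}{\ln2}d$. Applying the same coefficients to the successors of those states gives a forecast of $x_{t+1}$, and the $\ell_1$ norm is the factor by which that forecast amplifies past noise. This suggests a question.
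\begin{quote}
\emph{Within what multiple of the noise level can an unknown marginally stable system be predicted, at all but a bounded number of steps?}
\end{quote}
For strictly stable systems, classical dead-zone estimators achieve every multiple above $1$. For marginally stable systems, one might expect the answer to grow with the dimension, like the coefficients above. It might even grow exponentially with the Jordan block size $r$, since differencing $r$ times amplifies noise by $2^r$.

We show that the answer is $2$. Call a step a \emph{$c$-mistake} if its prediction error exceeds $c$. For $c=2+\ep$, an efficient algorithm makes $\widetilde O(rd(d+m)/\ep)$ mistakes however long it runs, where $m$ is the input dimension. For $c<2$, every algorithm can be forced to make $\Omega(\log T)$ mistakes, already on three-dimensional systems with $A^2=A$. At $c=2$ an intermediate rate appears: the minimax number of mistakes is $\Theta(\sqrt{\log T})$.

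The values $1$ and $2$ are two cases of one formula. Near any matrix $A$, the critical multiple is the infimum of the sum of the absolute values of the coefficients, taken over all monic multiples of the characteristic polynomial of $A$.

\paragraph{Paper structure.}
Section~\ref{s:setting} defines the problem and the algorithms, and Section~\ref{s:related} discusses earlier work. The results are stated in Section~\ref{s:results} and the arguments are outlined in Section~\ref{s:outline}. The appendices contain the full proofs: the lower bounds (\ref{a:lower}), the structural theorem (\ref{a:structure}), the upper bounds away from and at the critical value (\ref{a:ls}, \ref{a:critical}), and the extensions to arbitrary spectra (\ref{a:general}) and partial observation (\ref{a:partial}).

\section{Problem setting and algorithms}\label{s:setting}

We write $\nm{\cdot}$ for the Euclidean and operator norms, $\rho(A)$ for the spectral radius, and $\chi_A$ for the characteristic polynomial. The \emph{length} $\nm{p}_1$ of a polynomial is the sum of the absolute values of its coefficients.

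\subsection{Online regression with a tolerance}

In round $t=0,\dots,T-1$, the learner receives $z_t\in\R^k$, predicts $\hat y_t\in\R^n$, and then sees $y_t\in\R^n$. The round is a $c$-mistake if $\nm{\hat y_t-y_t}>c$. The data are \emph{$R$-realizable} if some $W^*\in\R^{n\times k}$ satisfies
\[
\nm{W^*}_F\le R,\qquad \nm{y_t-W^*z_t}\le1\quad\text{for all }t.
\]
The noise bound is known to the learner, and we have rescaled it to $1$. The upper bounds use the following property of the regressors, which is the form of decomposition introduced in \cite{GLSZZ20}.

\begin{df}
A sequence $(z_t)$ is \emph{$(L,V)$-spanned} if every term can be written as $z_t=\sum_{s<t}a_sz_s+v$ with $\nm{a}_1\le L$ and $\nm{v}\le V$.
\end{df}

\subsection{Prediction in linear dynamical systems}

For the system \eqref{e:lds} with $x_t\in\R^d$ and $u_t\in\R^m$, we take $z_t=(x_t;u_t)$, $y_t=x_{t+1}$ and $W^*=(A,B)$. For a class of systems, the \emph{minimax number of mistakes} is
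\[
\cM_T(c)=\inf_{\text{predictors}}\ \sup_{A,B,x_0,(u_t),(\xi_t)}\ \mathbb{E}\,\#\{1\le t\le T:\nm{\hat x_t-x_t}>c\}.
\]
The predictor may be randomized, and it knows $c$, $T$ and the class. Our algorithms are deterministic, so their guarantees also hold against adaptive adversaries.

\subsection{The algorithms}

Both algorithms begin a round by explaining as much of $z_t$ as they can with an $\ell_1$ budget $L$:
\begin{equation}\label{e:split}
a\in\argmin_{\nm{a}_1\le L}\Big\lVert z_t-\sum_{s<t}a_sz_s\Big\rVert,\qquad
v_t=z_t-\sum_{s<t}a_sz_s,\qquad h_t=\sum_{s<t}a_sy_s .
\end{equation}
Algorithm~\ref{alg:ls} then runs least squares on the residual pairs $(v_t,y_t-h_t)$ and updates only on mistakes. Each round costs one convex quadratic program and at most one rank-one update. The algorithm needs neither the horizon nor any information about the spectrum.

\begin{algorithm}[H]
\caption{Conservative least squares on residuals}\label{alg:ls}
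\begin{algorithmic}[1]
\State \textbf{Input:} budget $L\ge0$, tolerance $c>1+L$, bound $R$. Set $I=\emptyset$.
\For{$t=0,1,\dots$}
\State Compute $v_t$ and $h_t$ from \eqref{e:split}.
\State Let $W_t=\argmin_W\big(R^{-2}\nm{W}_F^2+\sum_{s\in I}\nm{y_s-h_s-Wv_s}^2\big)$.
\State Predict $\hat y_t=h_t+W_tv_t$. If $\nm{\hat y_t-y_t}>c$, add $t$ to $I$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cut} is designed for $c=2$, and we make no claim about its running time. It uses the set of consistent models
\[
\cK_t=\{W:\nm{W}_F\le R,\ \nm{y_s-Wz_s}\le1\text{ for all }s<t\}.
\]
Let $\Ball$ denote the Frobenius unit ball.

\begin{algorithm}[H]
\caption{Centroid prediction at the critical tolerance}\label{alg:cut}
\begin{algorithmic}[1]
\State \textbf{Input:} $\ep>0$, bounds $V$ and $R$.
\For{$t=0,1,\dots$}
\State Compute $v_t$ and $h_t$ from \eqref{e:split} with $L=1+\ep$.
\State Let $W_t$ be the point of $\cK_t$ nearest to the centroid of $\cK_t+(\ep/V)\Ball$.
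\State Predict $\hat y_t=(1-6\ep)(h_t+W_tv_t)+6\ep\,W_tz_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Related work}\label{s:related}

\paragraph{Marginally stable prediction.}
Under stochastic noise, polylogarithmic regret is known \cite{GLSZZ20,TP20}. Under adversarial noise, \cite{GLSZZ20} bound the largest error of least squares by a power of $T$. Pai and Zheng \cite{PZ26} obtain polylogarithmic regret from auxiliary predictions with bounded error. They construct these either from the model or, when the spectrum is real, by differencing. Their bound for differencing is a multiple of the noise level that grows with the dimension and the conditioning, and exponentially with $r$. They leave unknown complex marginal eigenvalues open. Filtering the data before regressing also appears in \cite{SBR19,MH25}. Marsden and Hazan \cite{MH26} exploit, as we do, the fact that second-order methods pay only logarithmically for exponentially large constants. To our knowledge, the optimal multiple of the noise level has not been considered in this literature.

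\paragraph{Estimation under bounded noise.}
Maintaining the set of consistent models, and skipping updates inside a dead zone, are classical techniques \cite{FH82,PN82}. They give finitely many $c$-mistakes for every $c>1$ when the regressors are bounded. Our $O(\log T)$ bound for $1<c<2$ is a routine instance of this approach. A factor of two also occurs in worst-case identification \cite{TDT93}, where it reflects the diameter of the consistent set and is present for stable systems too. Ho, Le, Doyle and Yue \cite{HLDY21} prove finite mistake bounds for adaptive control, and Ho \cite{Ho26} finds the exact minimax peak of a scalar control problem. In those control problems feedback keeps the state bounded, whereas our difficulty is that it does not stay bounded.

\paragraph{Online learning.}
Mistake bounds, and lower bounds by binary trees, go back to Littlestone \cite{Lit88}. See \cite{RST15} for real-valued labels and \cite{RST24} for dynamical systems. The analysis of Algorithm~\ref{alg:ls} follows that of the second-order perceptron \cite{CCG05}. For Algorithm~\ref{alg:cut} we borrow two ideas from online pricing: an outcome that leaves only a thin slab can occur only rarely \cite{KL03}, and progress can be measured by inflating the consistent set at several scales \cite{LPS21}.

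\paragraph{Short multiples of polynomials.}
The infimum of the length over monic multiples of a polynomial is its \emph{reduced length}. Dubickas \cite{Dub06} introduced it to study fractional parts of powers of algebraic numbers. We use the normalization of Schinzel \cite{Sch06}, who computed it in several cases, including that of all roots in the closed unit disk. So the value $2$ in Lemma~\ref{l:short} is known. What we need in addition is a uniform degree bound whose logarithm is nearly linear in $d$. Two devices in its proof, interpolation at the squares and comparison by Descartes' rule, are familiar from approximation theory \cite{BEK99,BE95}. Multiples with bounded coefficients and length $O(d^2\log d)$ are used in \cite{CKPS16} and \cite[Appendix G]{GLSZZ20}.

\section{Our results}\label{s:results}

\subsection{Marginally stable LDS}

All size parameters enter our bounds logarithmically, so we use a single constant $R\ge2$ for them.

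\begin{asm}\label{asm}
The system \eqref{e:lds} satisfies:
\begin{enumerate}
\item[(i)] $\nm{\xi_t}\le1$ and $\nm{u_t}\le R$ for all $t$, $\nm{x_0}\le R$, and $\nm{(A,B)}_F\le R$;
\item[(ii)] $\nm{A^j}\le R(j+1)^{r-1}$ for all $j\ge0$.
\end{enumerate}
\end{asm}

Condition (ii) implies $\rho(A)\le1$. It holds in the setting of \cite{GLSZZ20}, where $\rho(A)\le1$, the Jordan blocks have size at most $r$, and the Jordan basis has condition number at most $R$.

\begin{thm}[Minimax number of mistakes]\label{t:main}
Fix $d\ge3$, $m\ge0$, $r\ge1$, $R\ge2$ and $c>0$. For the class of systems satisfying Assumption~\ref{asm}, as $T\to\infty$,
\[
\cM_T(c)=\begin{cases}
\Theta(T)& c\le1,\\
\Theta(\log T)&1<c<2,\\
\Theta(\sqrt{\log T})&c=2,\\
O(1)&c>2.
\end{cases}
\]
\end{thm}

The upper bounds hold in every dimension and depend polynomially on the parameters, including $r$. For $\ep\in(0,1]$ put
\[
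V_\ep=9R^3(12d/\ep)^{6rd}.
\]

\begin{thm}[Explicit upper bounds]\label{t:upper}
Let Assumption~\ref{asm} hold, and let $\ep\in(0,1]$ and $T\ge2$. The following bounds hold with absolute implied constants.
\begin{enumerate}
\item[(a)] With $L=1+\ep/2$ and $c=2+\ep$, the number of $c$-mistakes that Algorithm~\ref{alg:ls} ever makes is
\[
O\Big(\frac{d+m}{\ep}\Big(rd\ln\frac{2d}{\ep}+\ln R\Big)\Big).
\]
\item[(b)] Let $D=d(d+m)$. With explicit parameters, the number of $2$-mistakes of Algorithm~\ref{alg:cut} in $T$ steps is
\[
O\Big(D\big(r\sqrt{d\ln T}+rd\ln(2D)+\ln R\big)\Big).
\]
\item[(c)] With $L=0$ and $c=1+\ep$, the number of $c$-mistakes of Algorithm~\ref{alg:ls} in $T$ steps is $O\big(\frac{d+m}{\ep}(r\ln T+\ln\frac R\ep)\big)$.
\end{enumerate}
\end{thm}

Parts (a) and (b) depend on the next theorem. Following \cite{GLSZZ20}, let $\nm{x}_{\Delta_{t-1}}$ be the least value of $\nm{a}_1+\nm{v}$ over all representations $x=\sum_{s<t}a_sx_s+v$.

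\begin{thm}[Structure of trajectories]\label{t:structure}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(a)] For every $\ep\in(0,1]$, the infinite sequence $z_t=(x_t;u_t)$ is $(1+\ep,V_\ep)$-spanned.
\item[(b)] $\limsup_{t\to\infty}\nm{x_t}_{\Delta_{t-1}}\le3$, and equality holds for some system with $d=2$.
\end{enumerate}
\end{thm}

The volume-doubling lemma of \cite{GLSZZ20} gives coefficients of norm proportional to the dimension and a residual polylogarithmic in $T$. Part (a) has dimension-free coefficients and a residual independent of $T$. The residual bound is exponential in $rd$, but only its logarithm matters here. By part (b), for $d\ge2$ only finitely many times $t$ are outliers in the sense that $\nm{x_t}_{\Delta_{t-1}}\ge\frac2{\ln2}d$. Volume doubling bounds their number by $O(\log T)$.

\subsection{Arbitrary spectra}

Let $\Lambda(A)$ be the reduced length of $\chi_A$:
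\[
\Lambda(A)=\inf\{\nm{p}_1:\ p\text{ real and monic},\ \chi_A\mid p\}.
\]
For a set $U$ of $d\times d$ matrices, let $\cM_T(c;U)$ be the minimax number of mistakes for the systems $x_t=Ax_{t-1}+\xi_t$ with $A\in U$, $x_0=0$ and $\nm{\xi_t}\le1$.

\begin{thm}[The critical tolerance is the reduced length]\label{t:general}
Let $A_0$ be any real $d\times d$ matrix.
\begin{enumerate}
\item[(a)] If $c>\Lambda(A_0)$, then $\sup_T\cM_T(c;U)<\infty$ for some neighborhood $U$ of $A_0$.
\item[(b)] If $c<\Lambda(A_0)$, then $\cM_T(c;U)\to\infty$ for every neighborhood $U$ of $A_0$.
\end{enumerate}
Moreover, $\Lambda(A)=1$ if $\rho(A)<1$, $\Lambda(A)=2$ if $\rho(A)=1$, and $\Lambda(A)\ge1+\rho(A)$ if $\rho(A)>1$.
\end{thm}

Thus prior knowledge of $A$ to any fixed accuracy does not bring the critical tolerance below $\Lambda(A)$. When $\rho(A_0)=1$, the proof of (b) uses explosive neighbors of $A_0$. The lower bounds of Theorem~\ref{t:main} use marginally stable systems only.

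\subsection{Partially-observed LDS}

Suppose now that the learner sees only the inputs and $o_t=Cx_t+\eta_t\in\R^n$. Fix a window length $\ell$ and let $z_t=(o_t;\dots;o_{t-\ell+1};u_t;\dots;u_{t-\ell+1})$, with zeros at negative times. We can compete, within the same factor, with the worst-case error of any autoregressive filter.

\begin{cor}\label{c:partial}
Let Assumption~\ref{asm} hold, with $\nm{C}\le R$ and $\nm{\eta_t}\le R$. Suppose an unknown filter with $\nm{W^*}_F\le R$ satisfies $\nm{o_{t+1}-W^*z_t}\le\gamma$ for all $t$, where $\gamma\ge1/R$ is known. For $\ep\in(0,1]$, Algorithm~\ref{alg:ls} can be run so that its error exceeds $(2+\ep)\gamma$ at most
\[
O\Big(\frac{\ell(n+m)}{\ep}\Big(rd\ln\frac{2d}\ep+r\ln\ell+\ln R\Big)\Big)
\]
times. Algorithm~\ref{alg:cut} can be run so that its error exceeds $2\gamma$ only $O(\sqrt{\log T})$ times in $T$ steps, the other parameters being fixed.
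\end{cor}

\section{Outlines of main proofs}\label{s:outline}

\subsection{From short polynomials to finitely many mistakes}

With the notation of \eqref{e:split},
\begin{equation}\label{e:noise}
\nm{y_t-h_t-W^*v_t}=\Big\lVert(y_t-W^*z_t)-\sum_{s<t}a_s(y_s-W^*z_s)\Big\rVert\le1+L .
\end{equation}
An $(L,V)$-spanned problem therefore becomes one with regressors bounded by $V$ and noise bounded by $1+L$. A dead-zone estimator solves that problem at any tolerance above $1+L$, with a number of mistakes proportional to $\log V$.

If $p$ is monic and $p(A)=0$, then the trajectory is $(\nm{p}_1-1,V)$-spanned, where $V$ is polynomial in $\deg p$ under Assumption~\ref{asm}. So we need a multiple of $\chi_A$ with length $2+\ep$ and controlled degree. When all roots equal $1$, Lagrange extrapolation from quadratically spaced nodes provides one. Descartes' rule shows that moving the roots into $(0,1]$ can only shorten it. Finally, Dirichlet's theorem gives a power of $A$ whose eigenvalues are all near $(0,1]$, and a perturbation step makes the annihilation exact. Exactness matters because the state is unbounded.

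\subsection{Why twice the noise is necessary}

Let one coordinate of the state read out $\theta g_t$, where $\theta$ is unknown and $g_t$ is an integrator. If $\theta$ is known up to $\pm\delta$, the adversary can raise $g_t$ to almost $1/\delta$ while hiding the discrepancy in the noise. The model uncertainty is then almost $\pm1$ and the fresh noise is $\pm1$, which forces an error of almost $2$. Afterwards $\delta$ is smaller by a constant factor, and the adversary starts again. This gives $\Omega(\log T)$ mistakes.

To exceed $2$, the adversary makes a small jump in a second coordinate, whose coefficient is also uncertain, just before the forced error. Each use of the jump consumes a constant fraction of that second uncertainty. The margin above $2$ is therefore $e^{-\Theta(j)}$ at the $j$th mistake, and $\delta$ shrinks in proportion to the margin. Hence $J$ mistakes take time $e^{\Theta(J^2)}$.

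\subsection{The critical tolerance}

Algorithm~\ref{alg:cut} mixes the residual-based forecast with a little of the plug-in forecast $W_tz_t$. As a result, every $2$-mistake does one of two things. It may cut the consistent set nearly through its center in the bounded direction $v_t$, which can happen $O(\log(1/\ep))$ times. Otherwise it leaves a slab of relative width $O(\ep)$ in the unbounded direction $z_t$, which can happen $O(1+\log T/\log(1/\ep))$ times. The two counts balance when $\log(1/\ep)$ is of order $\sqrt{\log T}$.

\section{Conclusion}

Apart from a bounded number of steps, ignorance of a marginally stable system doubles the worst-case prediction error, up to an arbitrarily small excess. The dimension, the conditioning and the Jordan structure affect only the number of exceptional steps. For general systems, the factor is the reduced length of the characteristic polynomial. Appendix~\ref{a:open} lists some questions that remain.

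\appendix

\section{Lower bounds in Theorem~\ref{t:main}}\label{a:lower}

A \emph{$c$-fork} is a history together with two possible next states at distance greater than $2c$ from each other.

\begin{lem}\label{l:fork}
Suppose there is a binary tree of trajectories of length at most $T$ in which every branching is a $c$-fork and every path from the root to a leaf meets $J$ branchings. If each such path is a trajectory of some system in the class, then $\cM_T(c)\ge J/2$.
\end{lem}
\begin{proof}
Choose the branches by independent fair coins, and extend the trajectory to time $T$ with zero noise. At a fork, the prediction is independent of that fork's coin, and it is farther than $c$ from at least one of the two states. So the expected number of mistakes is at least $J/2$ on average over paths, and hence on some path.
\end{proof}

It suffices to treat $d=3$ without inputs, since we may pad with zeros. Write $x_t=(g_t;q_t)\in\R^2\times\R$, let $x_0=0$, and for $\theta\in[-1,1]^2$ let
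\[
A_\theta=\begin{pmatrix}I_2&0\\ \theta^\top&0\end{pmatrix}.
\]
Then $A_\theta^2=A_\theta$ and $\nm{A_\theta}_F\le2$, so these matrices satisfy Assumption~\ref{asm}. A step is consistent with $\theta$ exactly when
\begin{equation}\label{e:consistent}
\nm{g_{t+1}-g_t}^2+(q_{t+1}-\theta^\top g_t)^2\le1 .
\end{equation}
Along each path we maintain a box of parameters that are consistent with all steps so far. Call its center $\bar\theta$ and its half-widths $\delta_1,\delta_2>0$. The initial box is $[-1,1]^2$.

\paragraph{The case $c\le1$.}
Move to $g_1=(1,0)$ and $q_1=0$, and keep $g$ there. At every later step, fork with $q_{t+1}=\bar\theta_1\pm(1+\delta_1/2)$, and retain the part of the box where $\pm(\theta_1-\bar\theta_1)\in[\delta_1/2,\delta_1]$. Condition \eqref{e:consistent} holds on this part. We obtain $T-1$ forks.

\paragraph{Phases.}
The other two cases proceed in phases that start and end with $g=0$. A phase has parameters $\beta\in(0,1/6]$, $b\in\{0,\beta\}$ and $c'>c$. Call a step \emph{quiet} if
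\[
q_{t+1}=\bar\theta^\top g_t,\qquad\nm{g_{t+1}-g_t}\le\beta,\qquad\delta_1|g_{t,1}|+\delta_2|g_{t,2}|\le1-\beta^2 .
\]
Since $\beta^2+(1-\beta^2)^2\le1$, a quiet step is consistent with the whole box. With $Z=(1-\beta^2)/\delta_1$, a phase runs as follows.
\begin{enumerate}
\item Move $g$ along the first axis to $(Z,0)$ by quiet steps. Then take one quiet step to $g^*=(Z,b)$.
\item Fork: keep $g=g^*$, set $q_{t+1}=\bar\theta^\top g^*\pm c'$, and pass to a smaller box.
\item Return along the segment from $g^*$ to $0$ by steps that are quiet for the new box.
\end{enumerate}
This takes at most $2Z/\beta+5\le3/(\beta\delta_1)$ steps. The first side of the new box is always $\pm(\theta_1-\bar\theta_1)\in[(1-\beta^2)\delta_1,\delta_1]$, with the sign chosen at the fork. Therefore
\begin{equation}\label{e:first}
\pm(\theta_1-\bar\theta_1)Z\in[1-2\beta^2,1]\quad\text{on the new box},\qquad\delta_1^{\rm new}=\beta^2\delta_1/2 .
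\end{equation}

\paragraph{The case $1<c<2$.}
Take $b=0$, leave the second side of the box unchanged, and fix $\beta$ so small that $c'=2-2\beta^2>c$. By \eqref{e:first}, the fork satisfies \eqref{e:consistent} on the new box. The return steps are quiet because $\delta_1^{\rm new}Z\le\beta^2/2$. Each phase divides $\delta_1$ by the same constant, so $J$ phases take $e^{O(J)}$ steps. Lemma~\ref{l:fork} gives $\cM_T(c)=\Omega(\log T)$.

\paragraph{The case $c=2$.}
Take $b=\beta=\delta_2/6$ and $c'=2+\beta^2$. Let the second side of the new box be $\pm(\theta_2-\bar\theta_2)\in[\delta_2/2,\delta_2]$, so that $\delta_2^{\rm new}=\delta_2/4$. On the new box $\pm(\theta_2-\bar\theta_2)b\in[3\beta^2,6\beta^2]$, and with \eqref{e:first} this gives
\[
\pm(\theta-\bar\theta)^\top g^*\in[1+\beta^2,\,1+6\beta^2].
\]
Every number in this interval is within $1$ of $c'$, so the fork satisfies \eqref{e:consistent}. The return steps are quiet because $\delta_1^{\rm new}Z+\delta_2^{\rm new}b\le2\beta^2\le1-\beta^2$.

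In phase $j=0,1,\dots$ we have $\beta=4^{-j}/6$ and $1/\delta_1=\prod_{i<j}(72\cdot16^i)$. So $J$ phases take $e^{O(J^2)}$ steps, and Lemma~\ref{l:fork} gives $\cM_T(2)=\Omega(\sqrt{\log T})$.

\medskip
Together with Theorem~\ref{t:upper} and the trivial bound $\cM_T(c)\le T$, these three cases prove Theorem~\ref{t:main}. \qed

\section{Proof of Theorem~\ref{t:structure} (structure of trajectories)}\label{a:structure}

\subsection{A multiple of length $2+\ep$}

\begin{lem}\label{l:short}
Let $\chi$ be a real monic polynomial of degree $d\ge1$ with all roots in the closed unit disk, and let $\ep\in(0,1]$. Then $\chi$ has a real monic multiple $p$ with $\nm{p}_1\le2+\ep$ and $\deg p\le(12d/\ep)^{6d}$.
\end{lem}

\begin{proof}
Put $K=\lceil30/\ep\rceil$ and $N_0=1+K(d-1)^2\le31d^2/\ep$. For $0\le j<d$ let $e_j=N_0-1-Kj^2$, so that $N_0>e_0>\dots>e_{d-1}=0$.

\emph{Step 1: all roots equal to $1$.}
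Let $a_j$ be the value at $-1/K$ of the $j$th Lagrange basis polynomial for the nodes $0^2,1^2,\dots,(d-1)^2$. For a polynomial $f$ of degree less than $d$, interpolating $s\mapsto f(N_0-1-Ks)$ gives $f(N_0)=\sum_ja_jf(e_j)$. Taking for $f$ the falling factorials shows that
\[
Q(w)=w^{N_0}-\sum_{j=0}^{d-1}a_jw^{e_j}
\]
is divisible by $(w-1)^d$. We have $a_0=\prod_{i=1}^{d-1}\big(1+\frac1{Ki^2}\big)\le e^{\pi^2/(6K)}$, and for $j\ge1$,
\[
|a_j|=\frac1{Kj^2}\prod_{\substack{1\le i<d\\ i\ne j}}\frac{i^2+1/K}{|i^2-j^2|}
\le\frac{a_0}{Kj^2}\prod_{\substack{1\le i<d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac{a_0}{Kj^2}\cdot\frac{2\,((d-1)!)^2}{(d-1-j)!\,(d-1+j)!}\le\frac{2a_0}{Kj^2}.
\]
Hence $\sum_j|a_j|\le e^{\pi^2/(6K)}\big(1+\frac{\pi^2}{3K}\big)\le e^{5/K}$, and $\nm{Q}_1\le2e^{\ep/6}$.

\emph{Step 2: roots in $(0,1]$.}
By Descartes' rule, a nonzero polynomial with at most $d$ terms has at most $d-1$ positive roots, counted with multiplicity. So for each $\nu\in(0,\infty)^d$ there is a unique polynomial
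\[
P_\nu(w)=w^{N_0}-\sum_{j=0}^{d-1}c_j(\nu)w^{e_j}
\]
divisible by $\prod_i(w-\nu_i)$. By the same rule, $P_\nu$ has no further positive roots, and $(-1)^jc_j(\nu)>0$ for all $j$.

Let $\nu'$ be obtained from $\nu$ by increasing $\nu_1$ to $\nu_1'$. Put $E=P_{\nu'}-P_\nu$ and $F=\prod_{i\ge2}(w-\nu_i)$. Write $P_{\nu'}=(w-\nu_1')FG$. The factor $G$ is monic with no positive root, so it is positive on $(0,\infty)$. Since $P_\nu/F$ vanishes at $\nu_1$,
\[
(E/F)(\nu_1)=(\nu_1-\nu_1')\,G(\nu_1)<0 .
\]
Now $E$ is nonzero, has at most $d$ terms, and has the $d-1$ positive roots of $F$. Therefore it has exactly $d$ terms, their signs alternate, and $E/F$ has no positive root. It follows that $E/F$ is negative on $(0,\infty)$, so the leading coefficient of $E$ is negative. Thus $(-1)^j(c_j(\nu')-c_j(\nu))>0$ for all $j$.

By symmetry, $\nm{P_\nu}_1$ is increasing in every coordinate of $\nu$. As $P_{(1,\dots,1)}=Q$, we get $\nm{P_\nu}_1\le2e^{\ep/6}$ for all $\nu\in(0,1]^d$.

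\emph{Step 3: moving one root.}
Let $P=\sum_iP_iw^i$ be a complex monic polynomial of degree $N_0$ with a root $\nu$, $|\nu|\le1$. The quotient $H=P/(w-\nu)$ has the $N_0$ coefficients $\sum_{i>j}P_i\nu^{i-j-1}$, so $\nm{H}_1\le N_0\nm{P}_1$. Replacing the root $\nu$ by any $\mu\in\mathbb C$ gives the monic polynomial $(w-\mu)H=P+(\nu-\mu)H$. Its length is at most $(1+N_0|\mu-\nu|)\nm{P}_1$.

\emph{Step 4: arbitrary roots.}
Let $\lambda_1,\dots,\lambda_d$ be the roots of $\chi$. Put $\delta=\ep/(6N_0d)$ and $M=\lceil7/\delta\rceil\le1500d^3/\ep^2$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le M^d$ such that $q\arg\lambda_i$ is within $2\pi/M\le\delta$ of $2\pi\mathbb Z$ for every nonzero $\lambda_i$. Let $\nu_i=|\lambda_i|^q$ if $\lambda_i\ne0$, and $\nu_i=\delta$ otherwise. Then $\nu_i\in(0,1]$ and $|\lambda_i^q-\nu_i|\le\delta$.

Starting from $P_\nu$, use Step 3 to replace each $\nu_i$ by $\lambda_i^q$. The result is a monic multiple $P$ of $\prod_i(w-\lambda_i^q)$ with
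\[
\nm{P}_1\le2e^{\ep/6}(1+N_0\delta)^d\le2e^{\ep/3}\le2+\ep .
\]
The polynomial $P(z^q)$ is divisible by $\chi(z)$. Because $\chi$ is real, so is the polynomial $p$ formed from the real parts of its coefficients. Finally, $\deg p\le N_0M^d\le(12d/\ep)^{3(d+1)}\le(12d/\ep)^{6d}$.
\end{proof}

\subsection{From polynomials to trajectories}

\begin{lem}\label{l:span}
Let Assumption~\ref{asm}(i) hold, and put $S_N=\sum_{j<N}\nm{A^j}$. Then $\nm{z_t}\le3R^2S_{t+1}$. If $p=\sum_{i\le N}p_iz^i$ is real and monic of degree $N\ge1$ with $p(A)=0$, then
\begin{equation}\label{e:filter}
\Big\lVert\sum_{i=0}^Np_iz_{t-N+i}\Big\rVert\le3R^2S_N\nm{p}_1\qquad\text{for all }t\ge N .
\end{equation}
Consequently $(z_t)$ is $(\nm{p}_1-1,\ 3R^2S_N\nm{p}_1)$-spanned.
\end{lem}
\begin{proof}
The vectors $x_0$ and $Bu_{t-1}+\xi_t$ have norm at most $2R^2$. Unrolling \eqref{e:lds} gives $\nm{x_t}\le2R^2S_{t+1}$. It also gives $\nm{x_{t-N+i}-A^ix_{t-N}}\le2R^2S_N$ for $0\le i\le N$. Multiply the vectors $x_{t-N+i}-A^ix_{t-N}$ by $p_i$ and add; the terms $p_iA^ix_{t-N}$ sum to zero. Since $\nm{u_t}\le R$ and $S_N\ge1$, both norm bounds follow. For the last claim, take $a=0$ when $t<N$, and use \eqref{e:filter} when $t\ge N$.
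\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:structure}]
(a) Apply Lemma~\ref{l:short} to $\chi_A$. The resulting polynomial $p$, of degree $N$, annihilates $A$ by the Cayley--Hamilton theorem. Now use Lemma~\ref{l:span} with $S_N\le RN^r$ and $\nm{p}_1\le3$.

(b) With the same $p$, the vectors $v_t=\sum_ip_ix_{t-N+i}$, $t\ge N$, are bounded by \eqref{e:filter}. A bounded $\ep$-separated set is finite. So for all but finitely many $t$ there is $s\in[N,t)$ with $\nm{v_t-v_s}\le\ep$. For such $t$,
\[
x_t=-\sum_{i<N}p_ix_{t-N+i}+\sum_{i\le N}p_ix_{s-N+i}+(v_t-v_s),
\]
and therefore $\nm{x_t}_{\Delta_{t-1}}\le(1+\ep)+(2+\ep)+\ep$. Let $\ep\to0$.

For equality, take $A=\operatorname{diag}(1,0)$, $B=(0;1)$, $x_0=0$ and $\xi_t=(1;0)$, so that $x_t=(t;u_{t-1})$. Let $u_{t-1}=1$ if $t$ is a factorial, and $u_{t-1}=-1$ otherwise. The linear functional $(\alpha;\beta)\mapsto2\alpha/j!+\beta$ equals $3$ at $x_{j!}$. Its absolute value is at most $1+2/j$ on all earlier states and on the unit ball. Hence $\nm{x_t}_{\Delta_{t-1}}\ge3/(1+2/j)$ at $t=j!$.
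\end{proof}

\section{Proof of Theorem~\ref{t:upper}(a) and (c) (least squares)}\label{a:ls}

\begin{lem}\label{l:ls}
Let the data be $R$-realizable and $(z_t)$ be $(L,V)$-spanned, with $R,V\ge1$. If $0<\kappa\le1$ and $c\ge e^\kappa(1+L)$, then the number of $c$-mistakes of Algorithm~\ref{alg:ls} is at most $\frac k\kappa\ln\frac{eR^2V^2}{\kappa}$.
\end{lem}
\begin{proof}
At any moment, let $\Phi$ be the minimum of the least-squares objective, and let $\Sigma=R^{-2}I_k+\sum_{s\in I}v_sv_s^\top$. The objective equals $\Phi+\Tr\big((W-W_t)\Sigma(W-W_t)^\top\big)$. Suppose round $t$ is a mistake, and let $g_t=v_t^\top\Sigma^{-1}v_t$ before the update. The update multiplies $\det\Sigma$ by $1+g_t$, and it increases $\Phi$ by
\[
\min_X\Big(\Tr(X\Sigma X^\top)+\nm{y_t-\hat y_t-Xv_t}^2\Big)=\frac{\nm{y_t-\hat y_t}^2}{1+g_t}>\frac{c^2}{1+g_t}.
\]
After $M\ge1$ mistakes, evaluate the objective at $W^*$. By \eqref{e:noise}, $\Phi\le1+M(1+L)^2\le(M+1)(1+L)^2$. By the AM--GM inequality, $\Phi\ge c^2M\prod_{t\in I}(1+g_t)^{-1/M}$. Combining the two bounds,
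\[
e^{2\kappa M}\le\Big(1+\frac1M\Big)^M\prod_{t\in I}(1+g_t)\le e\det(R^2\Sigma)\le e\Big(1+\frac{MR^2V^2}k\Big)^k .
\]
The last step uses $\nm{v_t}\le V$ to bound the trace. With $x=M/k$, we obtain
\[
2\kappa x\le1+\ln(1+xR^2V^2)\le\ln\frac{eR^2V^2}\kappa+\ln(1+\kappa x)\le\ln\frac{eR^2V^2}{\kappa}+\kappa x .\qedhere
\]
\end{proof}

For part (a), Theorem~\ref{t:structure}(a) lets us take $V=V_{\ep/2}$. We may take $\kappa=\ep/6$, because $\ln\frac{2+\ep}{2+\ep/2}\ge\frac{\ep/2}{2+\ep}$. For part (c), Lemma~\ref{l:span} shows that $(z_t)_{t<T}$ is $(0,3R^3T^r)$-spanned, and we may take $\kappa=\ep/2$. In both cases $k=d+m$. \qed

\section{Proof of Theorem~\ref{t:upper}(b) (the critical tolerance)}\label{a:critical}

We use two facts about a convex body $\cP\subset\R^D$.
\begin{enumerate}
\item[(G)] Every closed halfspace that contains the centroid of $\cP$ contains at least a $1/e$ fraction of its volume \cite{Gru60}.
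\item[(S)] Let $\phi$ be an affine function whose range on $\cP$ has length $\lambda>0$. For any interval $J$, the set $\{\phi\in J\}$ contains at most a $D|J|/\lambda$ fraction of the volume of $\cP$.
\end{enumerate}
To prove (S), scale $\phi$ to have unit gradient, and let $S$ be the largest $(D-1)$-dimensional volume of a level section. The slab has volume at most $S|J|$. The two cones joining that section to a maximizer and a minimizer of $\phi$ lie in $\cP$, and their total volume is $S\lambda/D$.

\begin{lem}\label{l:critical}
Let the data be $R$-realizable, and let $D=nk$ and $0<\ep\le(330D^2)^{-2}$. Suppose $(z_t)_{t<T}$ is $(1+\ep,V)$-spanned and $\nm{z_t}\le Z$. Then the number of $2$-mistakes of Algorithm~\ref{alg:cut} is at most
\[
4D\ln\Big(1+\frac{RV}\ep\Big)+2D\,\frac{\ln(1+RZ/\ep)}{\ln(1/\ep)} .
\]
\end{lem}

\begin{proof}
The convex sets $\cK_t$ are nested and contain $W^*$. Put
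\[
\cP_t=\cK_t+(\ep/V)\Ball,\qquad\cP'_t=\cK_t+(\ep/Z)\Ball .
\]
Their volumes never increase. Over the whole run they decrease by factors of at most $(1+RV/\ep)^D$ and $(1+RZ/\ep)^D$ respectively. So it suffices to show that every mistake implies
\begin{equation}\label{e:dichotomy}
\Vol(\cP_{t+1})\le\tfrac34\Vol(\cP_t)\qquad\text{or}\qquad\Vol(\cP'_{t+1})\le\sqrt\ep\,\Vol(\cP'_t).
\end{equation}

Let round $t$ be a mistake, and let $w$ be the unit vector in the direction of $y_t-\hat y_t$. With $a$ as in \eqref{e:split}, the prediction can be rewritten as
\[
\hat y_t=W_tz_t+(1-6\ep)\sum_{s<t}a_s(y_s-W_tz_s).
\]
Define
\[
\alpha(W)=w^\top(W-W_t)v_t,\qquad\beta(W)=w^\top(W-W_t)z_t,\qquad\tau=w^\top\sum_{s<t}a_s(y_s-W_tz_s).
\]
Since $W_t\in\cK_t$, we have $|\tau|\le1+\ep\le2$. For every $W\in\cK_t$,
\begin{equation}\label{e:old}
\beta(W)-\alpha(W)=\tau-w^\top\sum_{s<t}a_s(y_s-Wz_s)\le\tau+1+\ep .
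\end{equation}
The mistake says that $2<w^\top(y_t-Wz_t)+\beta(W)-(1-6\ep)\tau$ for every $W$. Hence for $W\in\cK_{t+1}$,
\begin{equation}\label{e:new}
\beta(W)>1+(1-6\ep)\tau .
\end{equation}
Together, \eqref{e:old} and \eqref{e:new} give $\alpha>-6\ep\tau-\ep$ on $\cK_{t+1}$.

Moving $W$ by at most $\ep/V$ changes $\alpha(W)$ by at most $\ep$. The centroid $G_t$ of $\cP_t$ lies in $\cP_t$, so it is within $\ep/V$ of $W_t$, and $|\alpha(G_t)|\le\ep$. Therefore
\begin{equation}\label{e:cut}
\alpha(W)-\alpha(G_t)>-6\ep\tau-3\ep\ge-15\ep\qquad\text{for all }W\in\cP_{t+1}.
\end{equation}
Let $\omega=\max_{\cK_t}\alpha$. There are three cases.

\emph{Case 1: $\tau\le-1/2$.} By \eqref{e:cut}, $\cP_{t+1}$ lies in $\{\alpha>\alpha(G_t)\}$. By (G), $\Vol(\cP_{t+1})\le(1-1/e)\Vol(\cP_t)$.

\emph{Case 2: $\omega\ge150D\ep$.} As $\alpha(W_t)=0$, the range of $\alpha$ on $\cP_t$ has length at least $\omega$. By \eqref{e:cut}, (G) and (S),
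\[
\frac{\Vol(\cP_{t+1})}{\Vol(\cP_t)}\le1-\frac1e+\frac{15D\ep}{\omega}\le1-\frac1e+\frac1{10}<\frac34 .
\]

\emph{Case 3: $\tau>-1/2$ and $\omega<150D\ep$.} By \eqref{e:new}, $\beta(W^*)>1/2$, while $\beta(W_t)=0$. So the range of $\beta$ on $\cP'_t$ has length greater than $1/2$. By \eqref{e:old} and \eqref{e:new}, the range of $\beta$ on $\cK_{t+1}$ lies in
\[
\big[1+(1-6\ep)\tau,\ 1+\tau+\ep+\omega\big],
\]
an interval of length at most $13\ep+\omega$. Its range on $\cP'_{t+1}$ thus has length at most $15\ep+\omega\le165D\ep$. By (S), $\Vol(\cP'_{t+1})/\Vol(\cP'_t)\le330D^2\ep\le\sqrt\ep$.

This proves \eqref{e:dichotomy}.
\end{proof}

To prove Theorem~\ref{t:upper}(b), apply the lemma with $D=d(d+m)$ and
\[
\ep=(330D^2)^{-2}\exp\big(-\sqrt{(\ln T)/d}\,\big),\qquad V=V_\ep,\qquad Z=3R^3T^r .
\]
Its hypotheses hold by Theorem~\ref{t:structure}(a) and Lemma~\ref{l:span}. The first term of the bound is $O\big(D(rd\ln(2D)+r\sqrt{d\ln T}+\ln R)\big)$, and the second is $O\big(D(\ln R+r\sqrt{d\ln T})\big)$. \qed

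\section{Proof of Theorem~\ref{t:general} (arbitrary spectra)}\label{a:general}

\subsection{Values of $\Lambda$ and the upper bound}

A real polynomial $\prod_i(z-\lambda_i)$ with all $|\lambda_i|<1$ has the real monic multiples
\begin{equation}\label{e:stable}
\prod_i(z^q-\lambda_i^q),\qquad\text{whose lengths tend to $1$ as }q\to\infty .
\end{equation}
So $\Lambda(A)=1$ when $\rho(A)<1$. If a monic $p$ of degree $N$ has a root $\lambda$ with $|\lambda|\ge1$, then $|\lambda|^N\le(\nm{p}_1-1)|\lambda|^{N-1}$. So $\Lambda(A)\ge1+\rho(A)$ when $\rho(A)\ge1$. Lemma~\ref{l:short} gives equality when $\rho(A)=1$.

For part (a), choose a real monic $G$ and a number $L$ with $\nm{\chi_{A_0}G}_1<1+L<c$. By continuity, $\nm{\chi_AG}_1\le1+L$ on a bounded neighborhood $U$ of $A_0$. By Lemma~\ref{l:span}, all trajectories with $A\in U$ are $(L,V)$-spanned for a single $V$. Lemma~\ref{l:ls} then bounds the number of mistakes independently of $T$.

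\subsection{The lower bound}

Let $\mathbf e$ be a unit vector in $\R^d$. If $c<1$, the perturbations $\pm\mathbf e$ give a fork at every step. So assume $1\le c<\Lambda(A_0)$, and take $U$ open.

If $p$ is a monic multiple of $\chi_{sA_0}$ of degree $N$ and $s\ge1$, then $s^{-N}p(sz)$ is a monic multiple of $\chi_{A_0}$ of no greater length. Thus $\Lambda(sA_0)\ge\Lambda(A_0)$. Replacing $A_0$ by $sA_0$ with $s$ slightly above $1$, we may assume that $A_0$ has no eigenvalue on the unit circle.

For $A$ near $A_0$, let $\chi_A^+$ be the real monic factor of $\chi_A$ formed from the roots outside the unit disk. Its degree $d_+$ is constant, and its coefficients are continuous in $A$. By \eqref{e:stable} and submultiplicativity of the length, every real monic multiple of $\chi^+_{A_0}$ has length at least $\Lambda(A_0)>c$. In particular $d_+\ge1$.

Let $\cS_A$ be the space of sequences $f:\mathbb Z\to\R$ that satisfy the linear recurrence with characteristic polynomial $\chi_A^+$. Each $f\in\cS_A$ is determined by $f(-1),\dots,f(-d_+)$, and $f(s)\to0$ as $s\to-\infty$.

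\begin{lem}\label{l:dual}
For every $A$ in some neighborhood of $A_0$, there is $f\in\cS_A$ with $f(0)>c-1$ and $|f(s)|<1$ for all $s<0$.
\end{lem}
\begin{proof}
The inverse of the companion matrix of $\chi^+_{A_0}$ has spectral radius less than $1$. So the decay at $-\infty$ is exponential, uniformly for $A$ near $A_0$. Hence there is $N\ge d_+$ such that, for all such $A$ and all $f\in\cS_A$,
\[
\sup_{s<0}|f(s)|=\max_{1\le j\le N}|f(-j)|=:\nm{f}_- .
\]
Suppose that $|f(0)|\le(c-1)\nm{f}_-$ for all $f\in\cS_{A_0}$. By the Hahn--Banach theorem, there is $a\in\R^N$ with $\nm{a}_1\le c-1$ and $f(0)=\sum_ja_jf(-j)$ on $\cS_{A_0}$. This space is shift invariant, so $z^N-\sum_ja_jz^{N-j}$ annihilates the shift operator on it. The minimal polynomial of that operator is $\chi_{A_0}^+$. We have found a monic multiple of $\chi^+_{A_0}$ of length at most $c$, a contradiction.

After scaling, therefore, some $f\in\cS_{A_0}$ has $\nm{f}_-<1$ and $f(0)>c-1$. Keep $f(-1),\dots,f(-d_+)$ fixed and vary $A$. The values $f(-N),\dots,f(0)$ vary continuously, so the strict inequalities persist.
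\end{proof}

Let $O_0\subset U$ be a nonempty open set of matrices that have distinct eigenvalues and satisfy the conclusion of Lemma~\ref{l:dual}. Call a history $x_0,\dots,x_t$ \emph{good} if some $A\in O_0$ satisfies $\nm{x_{s+1}-Ax_s}<1$ for all $s<t$. The history consisting of $x_0=0$ is good. We show that every good history extends to a $c$-fork both of whose branches are good.

Take $A$ witnessing that the history is good, and take $f\in\cS_A$ from Lemma~\ref{l:dual}. The cyclic vectors of $A$ are dense, so we can choose a cyclic $x$ with $\nm{x-Ax_t}<1$. For an integer $l\ge1$, define $w_l\in\R^d$ by
\[
w_l^\top A^jx=f(j-l)\qquad(0\le j<d).
\]
Both sides satisfy the recurrence with characteristic polynomial $\chi_A$, so the identity holds for all $j\ge0$. Also $w_l\to0$ as $l\to\infty$. Fix $l$ so large that both matrices $A^\pm=A\pm\mathbf e\,w_l^\top$ lie in $O_0$ and satisfy $\nm{x-A^\pm x_t}<1$.

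Choose $c'$ with $\max\{c,f(0)\}<c'<f(0)+1$, and extend the history by
\[
x_{t+1+j}=A^jx\quad(0\le j\le l),\qquad x_{t+l+2}=A^{l+1}x\pm c'\mathbf e .
\]
The last step is a $c$-fork. Under $A^\pm$, the step from $A^jx$ needs a perturbation of norm $|f(j-l)|<1$ when $j<l$, and of norm $c'-f(0)<1$ when $j=l$. So both branches are good.

By induction we obtain, for every $J$, a finite tree as in Lemma~\ref{l:fork}. Hence $\cM_T(c;U)\ge J/2$ for all large $T$. \qed

\section{Proof of Corollary~\ref{c:partial} (partially observed system)}\label{a:partial}

Let $p$ be the multiple of $\chi_A$ given by Lemma~\ref{l:short}, and let $N$ be its degree. For $t\ge N+\ell$, apply \eqref{e:filter} at each of the $\ell$ delays. Each of the $2\ell$ blocks of $\sum_ip_iz_{t-N+i}$ then has norm at most $9R^4N^r+3R$. For every $t$, Lemma~\ref{l:span} bounds each block of $z_t$ by $3R^4(t+1)^r+R$, and we use this bound for $t<N+\ell$.

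Since $\gamma\ge1/R$, the sequence $(z_t/\gamma)$ is therefore $\big(1+\ep,\ 24\ell R^5(N+\ell)^r\big)$-spanned, and $\nm{z_t/\gamma}\le8\ell R^5T^r$ for $t<T$. The pairs $(z_t/\gamma,\,o_{t+1}/\gamma)$ are $R$-realizable with $k=\ell(n+m)$. The first claim follows from Lemma~\ref{l:ls}, with $\ep/2$ in place of $\ep$ and $\kappa=\ep/6$. The second follows from Lemma~\ref{l:critical} with $D=nk$ and $\ep=(330D^2)^{-2}e^{-\sqrt{\ln T}}$. \qed

\section{Open questions}\label{a:open}

\begin{enumerate}
\item \emph{What is the right dependence on the dimension?} Our bounds are tight in $T$ and locate the critical tolerance exactly, but we do not claim tightness in $d$, $r$ or $\ep$. For $r=1$, $m=0$ and fixed $c>2$, can $\widetilde O(d^2)$ be improved to $\widetilde O(d)$?
\item \emph{What is the critical rate in dimension two?} The $\sqrt{\log T}$ lower bound uses a growing coordinate, a bounded coordinate and a readout. The rate may be smaller when only two coordinates are available.
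\item \emph{What happens at $c=\Lambda(A)$ for explosive systems?} Theorem~\ref{t:general} does not give the number of $c$-mistakes over a bounded class of matrices with $\Lambda(A)\le c$ when $c>2$.
\end{enumerate}

\end{document}
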